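# Optimal Simulation Cost of Approximate Bayesian Computation at Every Strength of Identification

Claude

*Autonomous unpublished manuscript*

## Summary

We determine, up to subpolynomial factors, how many simulated data sets are needed to sample from the posterior given a summary statistic that identifies the parameter weakly, partially or not at all. The minimax cost over all algorithms is a power of the convergence rate of the summary. Its exponent is an explicit function of the smoothness of the model, the two dimensions, the number of draws, and the rates at which the eigenvalues of the information matrix vanish. The exponent is attained by combining rejection with local regression at a sequence of scales. This algorithm needs no central limit theorem, no initial estimate and no knowledge of the smoothness or the eigenvalues, and it meets a prescribed error bound for every simulator. We also find the exponent for estimating the whole posterior distribution, which can be strictly larger.

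*Keywords:* Approximate Bayesian computation; Importance sampling; Local polynomial regression; Minimax lower bound; Weak identification.

## 1. Introduction

Many scientific models are specified by a program that generates data, and have a likelihood that cannot be computed. Inference then rests on comparing simulated with observed data, as in indirect inference (Gourieroux et al., 1993), synthetic likelihood (Wood, 2010), approximate Bayesian computation (Beaumont et al., 2002) and neural posterior estimation (Papamakarios & Murray, 2016). When running the program is the dominant expense, the cost of any of these methods is the number of data sets that it simulates.

Approximate Bayesian computation reduces a data set of size $n$ to a summary $S\in\mathbb R^d$. It keeps those values of the parameter $\theta\in\mathbb R^p$ whose simulated summary is close to the observed one, $s_{\rm obs}$. We take close to mean lying in the same cell of a grid with bandwidth $\varepsilon\in(0,1)$. With $Y=\varepsilon\lfloor S/\varepsilon\rfloor$ and prior density $\pi$, the accepted values have distribution

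$$
\Pi_\varepsilon(d\theta\mid y_{\rm obs})=\frac{{\rm pr}(Y=y_{\rm obs}\mid\theta)\,\pi(\theta)\,d\theta}{m(y_{\rm obs})},\qquad m(y)={\rm pr}(Y=y). \tag{1}
$$

This approximates the true posterior given the summary, $\Pi(\cdot\mid s_{\rm obs})$.

Suppose that $S$ obeys a central limit theorem at rate $a_n$ about a centre $s(\theta)$. The accepted values then quantify uncertainty correctly only for bandwidths so small that the acceptance probability vanishes (Frazier et al., 2018; Li & Fearnhead, 2018a,b). Li & Fearnhead (2018a) showed that the regression adjustment of Beaumont et al. (2002) removes this conflict, so that the posterior can be asymptotically correct while almost every simulation is accepted. Their result has two requirements. The map $s(\theta)$ must identify the parameter, with an information matrix of full rank. The proposal must also be located near the true parameter, and they single out finding it as the main difficulty.

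The first requirement often fails. Information matrices in systems biology typically have eigenvalues spread over many orders of magnitude (Gutenkunst et al., 2007), and weak identification is common in econometrics (Stock & Wright, 2000; Antoine & Renault, 2009). Lawless et al. (2023) dispense with the central limit theorem in the theory of regression adjustment, but keep a rank condition and leave its removal open. Frazier et al. (2024) give sufficient simulation budgets for one-round neural methods. Optimization Monte Carlo (Meeds & Welling, 2015; Gkolemis et al., 2025) can handle irregular posteriors, but uses the random seed of the simulator. None of this work says how many simulations are necessary.

This paper finds the total number, including those spent on constructing a proposal, for every pattern of eigenvalues. One case conveys the result. Let $s(\theta)$ have $\beta$ derivatives, let $r<\min(p,d)$ directions be strongly identified, and assume nothing about the others. Then one posterior draw costs $a_n^{\kappa+o(1)}$ simulations in the worst case, where

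$$
\frac1\kappa=\frac1{d-r}+\frac{\beta}{p-r}. \tag{2}
$$

No algorithm has a smaller exponent. It is below both $d-r$, the exponent for matching the remaining summaries by rejection, and $(p-r)/\beta$, the exponent for learning their dependence on the remaining parameters by regression. Thus the gains from regression and from rejection multiply.

The construction draws on several earlier ideas. Leuenberger & Wegmann (2010) regress summaries on parameters. Wilkinson (2014) uses successive emulators to discard parts of the parameter space, and Conrad et al. (2016) build local polynomial emulators during sampling. Grosse et al. (2016) check a sampler by using the parameter behind a synthetic data set as an exact posterior draw. Our analysis uses the view of importance sampling taken by Chatterjee & Diaconis (2018), a covering theorem of Yomdin (1983), and a decomposition over scales similar to that of Hochman & Shmerkin (2012). Random bump functions are a standard device for lower bounds (Novak, 1988).

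The closest complexity results known to us are those of Achddou et al. (2019) and Holzmüller & Bach (2023), who also combine approximation with rejection. They assume that the target density can be evaluated and take the worst case over targets. Here the model can only be simulated, and it also generates the observation.

## 2. Notation and Set-up

The prior is uniform on $\mathcal P=[0,1]^p$, and $p$ and $d$ are fixed. The true parameter $\theta_0$ is drawn from the prior, and $s_{\rm obs}$ from the model at $\theta_0$. Probabilities include this randomness. We write $|\cdot|$ for the maximum norm, $\|\cdot\|_{\rm TV}$ for total variation distance and ${\rm vol}$ for Lebesgue measure.

An algorithm receives $s_{\rm obs}$ and may request independent simulations of $S$ at parameter values of its choice, adaptively and with randomization. It returns $\hat\theta_1,\ldots,\hat\theta_J$. Its *error* for a target posterior is

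$$
\inf E\left(J^{-1}\#\{i:\hat\theta_i\ne\theta_i\}\right),
$$

where the infimum is over couplings, given $s_{\rm obs}$, with independent draws $\theta_1,\ldots,\theta_J$ from the target. For $J=1$ this is the mean total variation distance.

The model may change with $n$. Let $a_n\to\infty$ and $s_n:\mathcal P\to\mathbb R^d$.

**Condition 1.** The noise is uniformly tight:
$$\lim_{M\to\infty}\limsup_n\sup_\theta{\rm pr}\{a_n|S-s_n(\theta)|>M\mid\theta\}=0.$$

**Condition 2.** There are $\beta>1$ and $L>0$ such that the derivatives of $s_n$ of orders $0,\ldots,\lceil\beta\rceil-1$ are bounded by $L$. Those of the highest order are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$.

Let $\sigma_1(\theta)\ge\sigma_2(\theta)\ge\cdots$ be the singular values of the Jacobian $Ds_n(\theta)$, extended by zeros. Fix $0\le\gamma_1\le\gamma_2\le\cdots\le\infty$, with $\gamma_j=\infty$ for $j>\min(p,d)$.

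**Condition 3.** For every $j$ with $\gamma_j<\infty$ and every $\zeta>0$, ${\rm pr}\{\sigma_j(\theta_0)<a_n^{-\gamma_j-\zeta}\}\to0$.

Condition 1 replaces the central limit theorem. It permits heavy tails, and a noise distribution that depends on $\theta$ in an arbitrary way.

Condition 3 describes the strength of identification, and is empty if every $\gamma_j$ is infinite. When a central limit theorem holds with a well-conditioned covariance, the eigenvalues of the information matrix of Li & Fearnhead (2018a) have the orders $\sigma_j^2$. Their rank condition corresponds to $\gamma_1=\cdots=\gamma_p=0$. A direction with $0<\gamma_j<1$ is nearly weak, and one with $\gamma_j=1$ is weak in the sense of Stock & Wright (2000). We never assume that $s_n$ is injective.

The last condition is used only to pass from (1) to the true posterior.

**Condition 4.** The summary has a density $f_n(s\mid\theta)$, and $\iint|f_n(s+x_n/a_n\mid\theta)-f_n(s\mid\theta)|\,ds\,d\theta\to0$ whenever $x_n\to0$.

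This holds if, for almost every $\theta$, $a_n\{S-s_n(\theta)\}$ converges in total variation to some distribution with a density.

## 3. Asymptotics of the simulation cost

### 3.1. The optimal exponent

Put $u_j=\min\{\gamma_j/(\beta-1),\,1/\beta\}$. For $0\le\tau\le1/\beta$ define a fitting exponent and a rejection exponent,

$$
F(\tau)=\sum_{j=1}^p\min(u_j,\tau),\qquad R(\tau)=\beta\sum_{j=1}^d(u_j-\tau)_+ .
$$

For $\nu\ge0$ let

$$
\kappa(\nu)=\min_{0\le\tau\le1/\beta}\max\{F(\tau),\ \nu+R(\tau)\},\qquad \bar\kappa=\sum_{j=1}^pu_j. \tag{3}
$$

The function $F$ increases from $0$ to $\bar\kappa$, and $R$ decreases to $0$. Hence, for $\nu\le\bar\kappa$, $\kappa(\nu)$ is the value at which $F$ and $\nu+R$ cross.

**Theorem 1.** *Let $J=a_n^{\nu+o(1)}$, and fix $\delta\in(0,1)$ and $\zeta>0$.*

*(i) Assume Conditions 1–3 and let $\varepsilon_n=a_n^{-1+o(1)}$. Algorithm 2 below, whose only inputs are $s_{\rm obs}$, $\varepsilon_n$, $J$ and $\delta$, has error at most $\delta$ for $\Pi_\varepsilon$. With probability tending to one it uses at most $a_n^{\kappa(\nu)+\zeta}$ simulations. If Condition 4 holds and $a_n\varepsilon_n\to0$, its error for the true posterior is at most $\delta+o(1)$.*

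*(ii) Let $\nu<\bar\kappa$, and take any sequence of algorithms using at most $a_n^{\kappa(\nu)-\zeta}$ simulations. There are maps $s_n$ satisfying Conditions 2 and 3 such that, when $S\sim N\{s_n(\theta),a_n^{-2}I_d\}$, the error for the true posterior tends to one.*

The lower bound applies to sequential, neural and emulator-based methods alike, even if they are told $\beta$, the $\gamma_j$ and the noise distribution. Knowing these therefore does not improve the exponent.

The intuition is as follows. Regression on a cube of side $h$ predicts $s_n$ to within $h^\beta$. It resolves direction $j$ once $\sigma_jh>h^\beta$, and it reaches the noise level at $h=a_n^{-1/\beta}$. The first of these to happen does so at $h=a_n^{-u_j}$. Following all plausible cubes down to side $a_n^{-\tau}$ requires branching in every unresolved parameter direction, which costs $a_n^{F(\tau)}$. Below that scale a single proposal can be corrected by regression in the resolved directions. The unresolved summaries must match by chance, which takes $a_n^{R(\tau)}$ proposals for each draw.

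Four consequences can be read from (3).

1. The exponent $\kappa(0)$ is zero if and only if $\gamma_j=0$ for all $j\le\min(p,d)$. This includes models with fewer summaries than parameters.

2. If $\gamma_1=\cdots=\gamma_r=0$, with $r<\min(p,d)$, and the other $\gamma_j$ are infinite, then
$$
\kappa(\nu)=\frac{(p-r)(d-r+\nu)}{p-r+\beta(d-r)},\qquad 0\le\nu\le\frac{p-r}\beta .
$$
This gives (2). With no assumption on identification, one draw has exponent $pd/(p+\beta d)$.

3. A direction with $\gamma_j\ge1-1/\beta$ costs as much as an unidentified one, although its total information $a_n^2\sigma_j^2$ diverges whenever $\gamma_j<1$.

4. A subpolynomial cost per draw, $\kappa(\nu)=\nu$, is the analogue at this resolution of an acceptance probability near one. It occurs exactly when $\nu\ge F(u_d)$.

### 3.2. Regression at a sequence of scales

A *design* is a triple of integers with $1\le T\le U$ and $0\le t_0\le T$. Given a design, put

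$$
b=\lceil\varepsilon^{-1/U}\rceil,\qquad c=\lceil\varepsilon^{-1/T}\rceil,\qquad h_t=b^{-t},\qquad \eta_t=c^{1-t}\qquad(t=0,\ldots,T).
$$

The cubes of stage $t$ are those of the regular partition of $\mathcal P$ with side $h_t$. To *fit* a cube $Q$, simulate once at each point of an equally spaced grid of $(U+1)^p$ points in $Q$. Let $\hat s_Q$ be the polynomial of degree $U$ in each variable that interpolates the results. For a rounded summary $y$, the *window* of a cube of stage $t$ is

$$
W(Q)=\{\theta\in Q:|\hat s_Q(\theta)-y|\le2\eta_t\}.
$$

A cube is fitted only when its window is first needed, and the fit is stored. In the analysis we may regard all fits as generated in advance. Their collection $\omega$ is independent of $(\theta_0,s_{\rm obs})$.

**Algorithm 1.** The inputs are $y$, a design and a width $K\ge1$.

1. *Fitting, done once.* Retain the cube $\mathcal P$ at stage 0. Write $W_t$ for the union of the windows of the retained cubes of stage $t$. For $t=0,\ldots,t_0-1$, retain each cube $Q$ of stage $t+1$ with ${\rm vol}(Q\cap W_t)\ge{\rm vol}(W_t)/K>0$.
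2. *Adjustment, done for each proposal.* Draw $\theta$ uniformly from $W_{t_0}$. For $t=t_0+1,\ldots,T$, replace $\theta$ by a uniform draw from the window of the cube of stage $t$ that contains it. If a set to be sampled has volume zero, the proposal is lost.

At most $K$ cubes are retained at each stage, and each proposal needs at most $T$ further fits. Let $Q_t$ be the cube of stage $t$ containing $\theta$. Given $(y,\omega)$, proposals are independent with sub-probability density

$$
q(\theta)=\frac{1\{Q_{t_0}\text{ retained},\ \theta\in W(Q_T)\}}{{\rm vol}(W_{t_0})}\prod_{t=t_0+1}^T\frac{{\rm vol}\{W(Q_{t-1})\cap Q_t\}}{{\rm vol}\{W(Q_t)\}}, \tag{4}
$$

taken as zero if a denominator vanishes. Evaluating (4) also needs at most $T$ further fits.

**Proposition 1.** *Assume Conditions 1–3 and let $\varepsilon_n=a_n^{-1+o(1)}$. For every $\tau\in[0,1/\beta]$ and $\zeta>0$ there is a design, not depending on $n$, with the following property. If $K\ge a_n^{F(\tau)+\zeta}$ and $y=y_{\rm obs}$, then $a_n^{R(\tau)+\zeta}\,m(y_{\rm obs})\,q(\theta_0)\to\infty$ in probability.*

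The density of $\Pi_\varepsilon$ is at most $1/m(y_{\rm obs})$. Its ratio to the proposal density is therefore below $a_n^{R(\tau)+\zeta}$ on almost all of the posterior mass.

### 3.3. Choosing the design

To make one draw, generate $N$ proposals $\theta_i$ and simulate $Y_i$ at each. Set $w_i=1(Y_i=y)/q(\theta_i)$, with $w_i=0$ for a lost proposal. Select one proposal with probabilities proportional to the weights, or draw from the prior if all weights vanish.

The accuracy of this step can be checked by simulation. In a *rehearsal*, generate a fresh pair $(\theta',y')$ from the prior and the model. Construct $q$ and $w_1,\ldots,w_N$ for $y'$, using fresh fits, and record

$$
\Delta=\Big\{1+q(\theta')\sum_{i=1}^Nw_i\Big\}^{-1}\in[0,1].
$$

**Algorithm 2.** For $\ell=1,2,\ldots$, set $N=2^\ell$ and $K=JN$. The candidates at level $\ell$ are the prior, $q=1$, and the proposals of all designs with $U\le\ell$. For each candidate perform $\lceil5\delta^{-2}\log(18\ell^5/\delta)\rceil$ independent rehearsals. Stop at the first candidate whose average value of $\Delta$ is at most $\delta/3$. Construct its proposal once for $y_{\rm obs}$, using fresh fits, and make $J$ draws with $N$ proposals each.

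**Proposition 2.** *For every simulator and every $\varepsilon$, $J$ and $\delta$, Algorithm 2 stops with probability one and has error at most $\delta$ for $\Pi_\varepsilon$.*

This is a finite-sample statement and uses none of Conditions 1–4. A poor regression can make the algorithm slow, but cannot invalidate its error bound.

### 3.4. Estimating the whole posterior

Many methods stop simulating at some point and return an estimate $\hat\Pi$ of the whole posterior distribution. Examples are neural posterior estimation, emulated likelihoods and density estimates from a regression-adjusted sample. This task has its own exponent.

**Theorem 2.** *Let $S\sim N\{s_n(\theta),a_n^{-2}I_d\}$ and $\zeta>0$.*

*(i) There is an estimate using at most $a_n^{\bar\kappa+\zeta}$ simulations for which $E\|\hat\Pi-\Pi(\cdot\mid s_{\rm obs})\|_{\rm TV}\to0$ under Conditions 2 and 3.*

*(ii) For any sequence of estimates using at most $a_n^{\bar\kappa-\zeta}$ simulations, this expectation tends to one for some $s_n$ satisfying those conditions.*

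By (3), $\kappa(0)<\bar\kappa$ if and only if $R(u_p)<\bar\kappa$. This holds whenever $\gamma_p\ge1-1/\beta$, and whenever $d\le p$ and $\bar\kappa>0$. In these cases any fixed number of draws is polynomially cheaper than a consistent estimate of the posterior density. A fixed number of draws suffices to compute a given posterior probability to a fixed accuracy.

## 4. Example

Li & Fearnhead (2018a) consider the $g$-and-$k$ distribution, with four parameters, a uniform prior on a cube and 19 sample quantiles as summaries. Each sample quantile is the quantile function evaluated at a uniform order statistic. That function is infinitely differentiable in the probability level and the parameters jointly. Hence Condition 1 holds with $a_n=n^{1/2}$, and Condition 2 holds for every $\beta$. Since $\kappa(0)\le p/\beta$, Algorithm 2 produces any fixed number of draws from $n^{o_p(1)}$ simulations. No pilot estimate or check of identifiability is needed.

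Table 1 shows what can happen in these dimensions when only two derivatives are available. In its first row, rejection from the prior needs about $a_n^4$ simulations per draw.

*Table 1. Exponents of $a_n$ from (3), for $p=4$ and $\beta=2$.*

| $(\gamma_1,\ldots,\gamma_4)$ | One draw, $d=4$ | One draw, $d=19$ | Whole posterior |
|---|---|---|---|
| $(0,0,0,0)$ | 0 | 0 | 0 |
| $(0,0,0,1/4)$ | 1/6 | 1/4 | 1/4 |
| $(0,1/4,1/2,3/4)$ | 5/6 | 85/72 | 5/4 |
| No restriction | 4/3 | 38/21 | 2 |

## 5. Discussion

Regression continues to reduce the cost of approximate Bayesian computation when identification is weak. The optimal scheme given here localizes it in the parameter space, repeats it across scales, and keeps a final rejection step.

The results have limits. They determine exponents, not subpolynomial factors, and the constants in Algorithm 2 are too large for it to be used as stated. Only simulations are counted, not the work of computing the volumes of windows. Errors are averaged over the prior predictive distribution, whereas Li & Fearnhead (2018a) fix the true parameter. Finally, the lower bounds are worst-case statements, and further structure such as monotonicity can reduce the cost.

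## Appendix

Throughout, $a=a_n$ and $s=s_n$. We write $X\lesssim X'$ if $X\le O_p(1)X'$. The three lemmas are proved in the Supplementary Material.

### Proof of the result from Section 3.2

The first lemma says that, at most points, the volume of an acceptance region has the order predicted by the Jacobian. This remains true at scales where a linear approximation is inaccurate.

**Lemma 1.** *Let $s$ satisfy Condition 2, let $1/h$ be a positive integer, and let $\eta\ge h^\beta$. Let $Q$ be the grid cube of side $h$ containing $\theta_0$, and $Z\subset\mathbb R^d$ the grid cell of side $\eta$ containing $s(\theta_0)$. Then the ratio*

$$
{\rm vol}\{Q\cap s^{-1}(Z)\}\Big/\prod_{j=1}^p\min\{h,\eta/\sigma_j(\theta_0)\}
$$

*and its reciprocal are bounded in probability, uniformly in $s$, $h$ and $\eta$.*

*Proof of Proposition 1.* Fix $T$, to be chosen large, and take $U=\lfloor\beta T\rfloor$ and $t_0=\lfloor\beta\tau T\rfloor$. Then $b=a^{1/U+o(1)}$, $c=a^{1/T+o(1)}$, and

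$$
h_t^\beta+a^{-1}+\varepsilon=o(\eta_t)\qquad(0\le t\le T). \tag{5}
$$

Let $Q_t$ be the cube of stage $t$ containing $\theta_0$, and $Z_t$ the grid cell of side $\eta_t$ containing $s(\theta_0)$. Both sequences are nested, because $b$ and $c$ are integers. Put $v_{i,t}={\rm vol}\{Q_i\cap s^{-1}(Z_t)\}$. This is the probability of the realized pair $(Q_i,Z_t)$, and $v_{0,t}$ is that of the realized $Z_t$.

*Step 1: volumes of windows.* Interpolation reproduces the Taylor polynomial of $s$, and its operator norm depends only on $p$ and $U$. Hence $\sup_{Q_t}|\hat s_{Q_t}-s|=O_p(h_t^\beta+a^{-1})$. By (5), with probability tending to one,

$$
\sup_{Q_t}|\hat s_{Q_t}-s|+|y_{\rm obs}-s(\theta_0)|\le\eta_t\qquad(0\le t\le T).
$$

On this event $W(Q_t)\supset Q_t\cap s^{-1}(Z_t)$, so

$$
\theta_0\in W(Q_T),\qquad {\rm vol}\{W(Q_{t-1})\cap Q_t\}\ge v_{t,t-1}. \tag{6}
$$

For a cube $Q$ of stage $t$ and a cell $Z$ of side $\eta_t$, let $V(Q,Z)$ be the volume of $\{\theta\in Q:{\rm dist}(\hat s_Q(\theta),Z)\le3\eta_t\}$. On the same event, ${\rm vol}\{W(Q)\}\le V(Q,Z_t)$ for every $Q$ of stage $t$, however poor its fit. A point is within $3\eta_t$ of at most $8^d$ cells, so $\sum_{Q,Z}V(Q,Z)\le8^d$. Since $\omega$ is independent of $\theta_0$, both $V(Q_t,Z_t)/v_{t,t}$ and $\sum_QV(Q,Z_t)/v_{0,t}$ have expectation at most $8^d$. Therefore

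$$
{\rm vol}\{W(Q_t)\}\lesssim v_{t,t},\qquad {\rm vol}(W_t)\lesssim v_{0,t}. \tag{7}
$$

Similarly, given $\omega$, a point lies in a window of stage $t_0$ for at most $(4\eta_{t_0}/\varepsilon+1)^d$ values of $y$. This number bounds $E\{{\rm vol}(W_{t_0})/m(y_{\rm obs})\}$. As $c^T\ge1/\varepsilon$,

$$
{\rm vol}(W_{t_0})/m(y_{\rm obs})\lesssim c^{d(T-t_0+1)}. \tag{8}
$$

*Step 2: resolved directions.* Define

$$
n_j=\min\left\{T,\ \left\lfloor\frac{U(\gamma_j+3/T)}{\beta-1}\right\rfloor\right\},\qquad r_t=\#\{j:n_j<t\}\quad(1\le t\le T).
$$

Let $n_j<t\le T$. Using $U/T\ge\beta-1/T$ and $t\le U$,

$$
\lim_{n\to\infty}\log_a\frac{\eta_{t-1}}{h_t}=\frac{2-t}T+\frac tU\le\frac3T-(\beta-1)\frac tU<-\gamma_j .
$$

By Condition 3, with probability tending to one $\eta_{t-1}/\sigma_j\le h_t$ for these $r_t$ values of $j$, where $\sigma_j=\sigma_j(\theta_0)$. Lemma 1 applies by (5), and gives

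$$
\frac{v_{t-1,t-1}}{v_{t,t-1}}\lesssim\prod_{j=1}^p\frac{\min(h_{t-1},\eta_{t-1}/\sigma_j)}{\min(h_t,\eta_{t-1}/\sigma_j)}\lesssim b^{p-r_t}, \tag{9}
$$

$$
\frac{v_{t,t}}{v_{t,t-1}}\lesssim\prod_{j=1}^p\frac{\min(h_t,\eta_t/\sigma_j)}{\min(h_t,\eta_{t-1}/\sigma_j)}\lesssim c^{-r_t}. \tag{10}
$$

Indeed, every factor in (9) is at most $b$, and the $r_t$ resolved factors equal 1. Every factor in (10) is at most 1, and the resolved factors equal $1/c$.

*Step 3: the true cube is retained.* Let $1\le t\le t_0$. The conditional probability of $Q_t$ given $Z_{t-1}$ is $v_{t,t-1}/v_{0,t-1}$. Consider also

$$
\rho_t=\prod_{i=1}^t\frac{v_{i,i-1}}{v_{i-1,i-1}} .
$$

By nesting, $\rho_t$ is a function of $(Q_t,Z_{t-1})$, where we set $0/0=0$. Its $i$th factor is the conditional probability of $Q_i$ given $(Q_{i-1},Z_{i-1})$. For fixed $Z_{t-1}$, the sum of $\rho_t$ over all cubes of stage $t$ is therefore at most one. It follows that $E(\rho_tv_{0,t-1}/v_{t,t-1})\le1$. With (6), (7) and (9),

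$$
\frac{{\rm vol}(W_{t-1})}{{\rm vol}\{W(Q_{t-1})\cap Q_t\}}\lesssim\frac{v_{0,t-1}}{v_{t,t-1}}\lesssim\frac1{\rho_t}\lesssim b^{\sum_{i\le t_0}(p-r_i)}=b^{\sum_{j\le p}\min(n_j,t_0)}. \tag{11}
$$

As $T\to\infty$ we have $n_j/U\to u_j$, $t_0/U\to\tau$ and $U/T\to\beta$. For large fixed $T$, the right side of (11) is thus eventually at most $a^{F(\tau)+\zeta/2}=o(K)$. If $Q_{t-1}$ is retained and the left side is at most $K$, then $Q_t$ is retained. By induction, $Q_{t_0}$ is retained with probability tending to one.

*Step 4: the proposal density.* Substituting (6), (7), (8) and (10) into (4) gives

$$
\frac1{m(y_{\rm obs})q(\theta_0)}\lesssim c^{d(T-t_0+1)}\prod_{t>t_0}\frac{v_{t,t}}{v_{t,t-1}}\lesssim c^{\,d+\sum_{t>t_0}(d-r_t)}=c^{\,d+\sum_{j\le d}(n_j-t_0)_+}.
$$

For large fixed $T$ the right side is eventually at most $a^{R(\tau)+\zeta/2}$. ∎

### Proof of the result from Section 3.3

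**Lemma 2.** *For any fixed candidate and any $J$, the $J$ draws have error at most $E(\Delta)$ for $\Pi_\varepsilon$. Along any sequence of models and candidates for which $Nm(y_{\rm obs})q(\theta_0)\to\infty$ in probability, $E(\Delta)\to0$.*

*Proof of Proposition 2.* There are at most $3\ell^3$ candidates at level $\ell$. By Hoeffding's inequality, one with $E(\Delta)>2\delta/3$ passes with probability at most $\delta/(18\ell^5)$. The probability that any such candidate passes is at most $\sum_\ell\delta/(6\ell^2)<\delta/3$. The rehearsals are independent of $s_{\rm obs}$ and of the randomness used in the final run, so Lemma 2 bounds the error by $\delta$.

For $q=1$ and a fixed model, $2^\ell m(y_{\rm obs})\to\infty$ almost surely. By Lemma 2 and Markov's inequality, this candidate passes at level $\ell$ with probability tending to one. Hence the algorithm stops almost surely. ∎

### Proofs of the results from Sections 3.1 and 3.4

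**Lemma 3.** *Under Condition 4, if $a_n\varepsilon_n\to0$ then $E\|\Pi_\varepsilon(\cdot\mid y_{\rm obs})-\Pi(\cdot\mid s_{\rm obs})\|_{\rm TV}\to0$.*

*Proof of Theorem 1(i).* The error bounds follow from Proposition 2 and Lemma 3.

Choose $\tau$ attaining the minimum in (3), and take the design from Proposition 1. Let $\ell_n$ be the first level with $J2^\ell\ge a^{\kappa(\nu)+2\zeta}$. Then $\ell_n\to\infty$ and $\ell_n=O(\log a)$. For large $n$ the design is a candidate at this level, with $K\ge a^{F(\tau)+\zeta}$ and $N\ge a^{R(\tau)+\zeta}$. By Proposition 1 and Lemma 2, $E(\Delta)\to0$, so it passes with probability tending to one.

At level $\ell$, a rehearsal or the final run uses $O(\ell^{p+1}J2^\ell)$ simulations. The number of rehearsals up to level $\ell_n$ is at most polynomial in $\ell_n$. The total is thus at most $a^{\kappa(\nu)+2\zeta+o(1)}$, and $\zeta$ is arbitrary. ∎

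The remaining proofs use the following fact. If a random vector $X$ with density $f$ lies in a fixed set of volume $v$ with probability tending to one, then

$$
{\rm pr}\{f(X)<1/(v\log a)\}\to0. \tag{12}
$$

*A family of hard models.* Fix $\tau\in(0,1/\beta)$, and write $F=F(\tau)$ and $R=R(\tau)$. Let $\langle x\rangle$ be the largest integer power of two not exceeding $a^{-x}$. Partition $\mathcal P$ into boxes whose $j$th side is $\langle\min(u_j,\tau)\rangle$. Their number is $B=a^{F+o(1)}$.

If $\gamma_j<\infty$, put $H_j=\langle\gamma_j/(\beta-1)\rangle$ and $\phi_j(\theta)=H_j^\beta\sin(2\pi\theta_j/H_j)$. Put $\phi_j=0$ for the other $j\le d$. The period $H_j$ divides the $j$th side of a box, and $|\phi_j|\le a^{-\beta u_j}$.

Choose a smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^p$. Take it equal to one on $[1/\log a,1-1/\log a]^p$, with derivatives up to order $\lceil\beta\rceil$ bounded by a power of $\log a$. Let $\psi_Q$ be its rescaling to the box $Q$. Give the boxes independent labels $\xi_Q$, uniform on $[0,1]^d$, and define

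$$
s(\theta)=\lambda_n\{\phi(\theta)+a^{-\beta\tau}\xi_Q\psi_Q(\theta)\}\qquad(\theta\in Q).
$$

Every side of a box is at least $a^{-\tau}/2$. Hence some $\lambda_n=a^{o(1)}\le1$ ensures Condition 2 for all labels.

Call $\theta\in Q$ *good* if $\psi_Q=1$ on the rescaled inner cube containing $\theta$, meaning that $\theta$ lies in that inner cube, and if $|\cos(2\pi\theta_j/H_j)|\ge1/\log a$ whenever $\gamma_j<\infty$. The good points have prior probability tending to one. At a good point $Ds$ is diagonal, with entries of magnitude $a^{-\gamma_j+o(1)}$. Thus Condition 3 holds for all labels.

Call $\theta$ a *match* if it is good and $|s(\theta)-s_{\rm obs}|\le a^{-1}\log a$. A posterior draw has the same joint distribution with $s_{\rm obs}$ as $\theta_0$ has, so it is a match with probability tending to one.

Consider an algorithm that makes at most $M=o(B)$ simulations, and call a box *visited* if it simulates there. We claim the following, with probabilities that include the labels.

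(a) The box $Q^*$ containing $\theta_0$ is visited with probability tending to zero.

(b) The number of visited boxes containing a match is $\lesssim Ma^{-R+o(1)}$.

(c) The probability that a given output is a match in an unvisited box tends to zero, uniformly over the outputs.

To prove these, replace $\xi_{Q^*}$ by a fresh label, and call the resulting map $s'$. By periodicity, $s_{\rm obs}$ depends only on $\xi_{Q^*}$, the position of $\theta_0$ within its box, and the noise. Hence $s_{\rm obs}$, $Q^*$ and $s'$ are mutually independent.

Run the algorithm on $s_{\rm obs}$ with a simulator based on $s'$, using the same random numbers as in the actual run. This second run is independent of $Q^*$. It visits $Q^*$ with probability at most $M/B$, and a given output lies in $Q^*$ with probability $1/B$. The two runs agree unless $Q^*$ is visited, which proves (a). It now suffices to prove (b) and (c) for the second run, with matches defined by $s'$.

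In that run the labels of unvisited boxes remain independent and uniform, given $s_{\rm obs}$ and the past. A box can contain a match only if, for each $j$, the $j$th coordinate of its label lies in an interval determined by $s_{\rm obs}$ of length

$$
2a^{\beta\tau}\big(a^{-\beta u_j}+\lambda_n^{-1}a^{-1}\log a\big)=a^{-\beta(u_j-\tau)+o(1)}.
$$

Each newly visited box therefore contains a match with conditional probability at most $a^{-R+o(1)}$, which gives (b). A specified point of an unvisited box is a match with conditional probability at most $(2\lambda_n^{-1}a^{\beta\tau-1}\log a)^d$. This tends to zero, which gives (c).

*Proof of Theorem 1(ii).* The continuous function $F-R-\nu$ is nonpositive at $0$ and positive at $1/\beta$. Taking $\tau$ slightly above its largest zero gives

$$
\kappa(\nu)-\zeta<\nu+R<F.
$$

Use the hard family with this $\tau$, and $M=a^{\kappa(\nu)-\zeta}$. Then $M=o(B)$, and by (b) only $o_p(J)$ visited boxes contain a match.

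We next show that exact posterior draws mostly occupy different boxes. With probability tending to one, $s_{\rm obs}$ lies in a fixed rectangle with sides $a^{-\beta\min(u_j,\tau)+o(1)}$. By (12), with probability tending to one its prior predictive density, given the labels, is at least

$$a^{\beta\sum_{j\le d}\min(u_j,\tau)+o(1)}.$$

The good part of a box is a product set. Conditionally on $\theta_0$ lying in it, the coordinates of $s_{\rm obs}$ are independent, and the $j$th has density at most $a^{\beta u_j+o(1)}$. When $u_j=1/\beta$ this bound comes from the Gaussian noise. Otherwise it comes from the density of $\lambda_n\phi_j(\theta_0)$, using the lower bound on the cosine. By Bayes' rule, with probability tending to one, the good part of every box has posterior probability at most $B^{-1}a^{R+o(1)}=o(1/J)$. Hence, among $J$ independent posterior draws, only $o_p(J)$ are good and share their box with another good draw.

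Now take any coupling of the outputs with such draws. If $\hat\theta_i=\theta_i$, then at least one of the following holds:

- $\theta_i$ is not a match;
- $\hat\theta_i$ is a match in an unvisited box;
- $\theta_i$ is good and shares its box with another good draw;
- $\theta_i$ is the only good draw in a visited box that contains a match.

Each case accounts for $o_p(J)$ indices, the second by (c) and the fourth by (b). Each of these bounds involves only the algorithm or only the exact draws, so it holds for all couplings simultaneously. The error, averaged over labels, therefore tends to one. For each $n$, choose labels at which the resulting lower bound on the error is at least its average. ∎

*Proof of Theorem 2.* For (ii), use the hard family with $\tau$ so close to $1/\beta$ that $F>\bar\kappa-\zeta$. Let $\mathcal E$ be the set of matches in unvisited boxes. Applying (c) to a draw from $\hat\Pi$ gives $E\{\hat\Pi(\mathcal E)\}\to0$. Given the labels and $s_{\rm obs}$, the parameter $\theta_0$ follows the posterior and is independent of the run. By (a),

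$$
E\{\Pi(\mathcal E\mid s_{\rm obs})\}={\rm pr}(\theta_0\in\mathcal E)\to1.
$$

The mean total variation distance thus tends to one, and labels can be fixed as before.

For (i), run the fitting step from the proof of Proposition 1 with $\varepsilon=1/a$ and $\tau=1/\beta$, so that $t_0=T$. At its last stage it retains at most $a^{\bar\kappa+\zeta}$ cubes, of side at most $a^{-1/\beta}$. Their union $G$ contains $\theta_0$ with probability tending to one, so $E\{\Pi(G^c\mid s_{\rm obs})\}\to0$.

Split each of these cubes into $\lceil a^\zeta\rceil^p$ subcubes. On each subcube interpolate the averages of $\lceil a^{3\zeta}\rceil$ fresh simulations per grid point. The bias is $O(a^{-1-\beta\zeta})$, and the largest noise term is $O_p\{a^{-1-3\zeta/2}(\log a)^{1/2}\}$. The resulting fit $\hat s$ therefore satisfies $\sup_G|\hat s-s|\le a^{-1-\zeta}$ with probability tending to one.

Let $\hat\Pi$ have density proportional to $\exp\{-a^2\|s_{\rm obs}-\hat s(\theta)\|_2^2/2\}$ on $G$. Where $|s_{\rm obs}-s(\theta)|\le a^{-1}\log a$, this function is uniformly $1+o(1)$ times its counterpart based on $s$. Elsewhere on $G$ both are at most $\exp\{-(\log a)^2/8\}$. By (12), the integral of the counterpart over $\mathcal P$ exceeds $a^{-d-1}$ with probability tending to one. Convergence in total variation follows. The cost is $O(a^{\bar\kappa+(p+4)\zeta})$, and $\zeta$ is arbitrary. ∎

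## Supplementary Material

We use the polynomial case of the quantitative Sard theorem (Yomdin, 1983; Yomdin & Comte, 2004, Ch. 7).

**Covering theorem.** *Let $P:\mathbb R^p\to\mathbb R^d$ be a polynomial map of degree at most $g$. Let $k=\min(p,d)$ and $l_1\ge\cdots\ge l_k\ge0$. Consider the points of $[0,1]^p$ at which the $j$th singular value of $DP$ is at most $l_j$ for every $j$. Their image under $P$ can be covered by $C(p,d,g)\,(1+\sum_{j=1}^kl_1\cdots l_j)$ balls of unit radius.*

*Proof of Lemma 1.* Constants depend only on $p$, $d$, $\beta$ and $L$. Condition on $Q$, with lower corner $\theta_Q$, and put $f(x)=s(\theta_Q+hx)/\eta$ on $[0,1]^p$. The point $X$ corresponding to $\theta_0$ is uniform. Let $P$ be the Taylor polynomial of $f$ of degree $\lceil\beta\rceil-1$. Since $h^\beta\le\eta$, both $f-P$ and $Df-DP$ are bounded by a constant.

Define $\mathcal N(x)=\det\{I+DP(x)^{\rm T}DP(x)\}^{1/2}$. Singular values are Lipschitz functions of a matrix, so $\mathcal N(X)$ is within constant factors of $\prod_{j\le p}\max\{1,h\sigma_j(\theta_0)/\eta\}$. For a unit grid cell $Z$ write $\mu(Z)={\rm vol}\{f^{-1}(Z)\}$, and let $Z_X$ be the cell containing $f(X)$. We must show that $\mu(Z_X)\mathcal N(X)$ and its reciprocal are uniformly tight.

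By the Cauchy–Binet formula, $\mathcal N$ is at most one plus the sum of the absolute values of the minors of $DP$. On $f^{-1}(Z)$ the map $P$ takes values in a cube of bounded side. Consider a minor with row set $I$ and column set $I'$, and fix the coordinates outside $I'$. By Bézout's theorem, $x_{I'}\mapsto P_I(x)$ takes each value at a bounded number of points where that minor is nonzero. The area formula then bounds the integral of the absolute minor over $f^{-1}(Z)$ by a constant. Hence

$$
E\{\mu(Z_X)\mathcal N(X)\}=\sum_Z\mu(Z)\int_{f^{-1}(Z)}\mathcal N(x)\,dx\le C.
$$

For the reciprocal, let $e_j(x)$ be the sum of the squares of the $j\times j$ minors of $DP(x)$. It is a polynomial of bounded degree, and is within constant factors of the squared product of the $j$ largest singular values. For $\alpha\in(0,1)$ let

$$
G_\alpha=\{x\in[0,1]^p:e_j(x)\ge\alpha\sup\nolimits_{[0,1]^p}e_j\text{ for all }j\}.
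$$

Polynomials of bounded degree and unit supremum norm form a compact set, and each has a zero set of volume zero. So ${\rm vol}(G_\alpha)\to1$ as $\alpha\to0$, uniformly in $P$.

On $G_\alpha$ each singular value of $DP$ either vanishes identically or varies by at most a factor $C_\alpha$. Apply the covering theorem with $l_j$ equal to its supremum over $G_\alpha$. Since $f-P$ is bounded, $f(G_\alpha)$ meets at most $C'_\alpha\inf_{G_\alpha}\mathcal N$ unit cells. Each of these cells contributes at most one to $E\{1(X\in G_\alpha)/\mu(Z_X)\}$. Therefore

$$
E\left\{\frac{1(X\in G_\alpha)}{\mu(Z_X)\mathcal N(X)}\right\}\le C'_\alpha ,
$$

and Markov's inequality completes the proof. ∎

*Proof of Lemma 2.* Condition on $(y_{\rm obs},\omega)$, and write $m=m(y_{\rm obs})$. For nonnegative $g$,

$$
E\{w_1g(\theta_1)\}=m\int_{q>0}g\,d\Pi_\varepsilon . \tag{13}
$$

In particular $E(w_i)\le m$. By symmetry, Jensen's inequality applied to $\sum_{i\ge2}w_i$, and (13), the selected value lies in a set $A$ with probability at least

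$$
N\,E\left\{\frac{w_11(\theta_1\in A)}{1/q(\theta_1)+Nm}\right\}=\int_A\frac{Nmq}{1+Nmq}\,d\Pi_\varepsilon .
$$

Its distribution is thus within $\int(1+Nmq)^{-1}d\Pi_\varepsilon$ of $\Pi_\varepsilon$ in total variation. The $J$ draws are conditionally independent, so they can be coupled separately with independent exact draws. Given $(y_{\rm obs},\omega)$, the parameter $\theta_0$ has distribution $\Pi_\varepsilon$ and is independent of the weights. The error is therefore at most $E[\{1+Nmq(\theta_0)\}^{-1}]$, which is at most $E(\Delta)$ by Jensen's inequality.

For the second claim, fix $M>0$. By (13), the variable $(Nm)^{-1}\sum_iw_i1\{Nmq(\theta_i)\ge M\}$ has conditional mean $\Pi_\varepsilon(Nmq\ge M)$ and conditional variance at most $1/M$. The mean tends to one in probability. Since $M$ is arbitrary, Chebyshev's inequality shows that $\sum_iw_i\ge Nm/2$ with probability tending to one. Hence $q(\theta_0)\sum_iw_i\to\infty$ in probability, and $E(\Delta)\to0$. ∎

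*Proof of Lemma 3.* Let $S'$ be uniform on the grid cell containing $S$. Its density given $\theta$ is the average of $f_n(\cdot\mid\theta)$ over each cell. The $L^1$ distance between the joint densities of $(\theta,S)$ and $(\theta,S')$ is therefore at most

$$
2^d\sup_{|x|\le\varepsilon_n}\iint|f_n(s+x\mid\theta)-f_n(s\mid\theta)|\,ds\,d\theta,
$$

which tends to zero by Condition 4. The distribution of $\theta$ given $S'$ is (1) for the corresponding cell. By the triangle inequality, the mean total variation distance between the two conditional distributions is at most twice that between the two joint distributions. ∎
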